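\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\nci}{\mathrel{\not\!\perp\!\!\!\perp}}
\newcommand{\cd}{\,|\,}
\newcommand{\sm}{\setminus}
\newcommand{\An}{\mathrm{An}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\hull}{\mathrm{hull}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Conditions for Learning Ancestral Graphs\\ without Adjacency Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
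\maketitle

\begin{abstract}
Sadeghi and Soo showed that natural structure-learning algorithms recover the causal graph, up to Markov equivalence, under the Markov and converse pairwise Markov properties, ordered upward- and downward-stability, and path-stability. We prove a strictly stronger theorem. Upward-stability is dropped for all non-adjacent pairs, and under the composition property it is needed only for edges that lie in a triangle or run parallel to an inducing path. Path-stability may be replaced by singleton-transitivity. The theorem is non-parametric and allows both latent and selection variables. It applies even when all but a vanishing fraction of the edges violate adjacency faithfulness, and the causal graph is not a sparsest Markov representation. In the singleton-transitive case, quadratically many independence tests suffice when Markov blankets have bounded size. We apply the results to linear structural causal models with correlated errors.
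\end{abstract}

\section{Introduction}

Much of causal inference starts from a graph that describes how the variables influence one another \citep{pearl,sgs}. When this graph is unknown, \emph{constraint-based} algorithms try to recover its Markov equivalence class from the conditional independences of the observed distribution. If some variables are hidden or have been selected on, the target is a maximal ancestral graph \citep{rs}. The standard guarantees assume \emph{faithfulness}, which fails, for instance, when the effects along two paths cancel.

\citet{ss} studied this problem through the \emph{ordered upward-} and \emph{downward-stabilities} of \citet{sad}. Their main result, recalled as Theorem \ref{thm:old}, gives conditions under which every \emph{natural} algorithm is correct. These conditions imply \emph{adjacency faithfulness} \citep{rsz}: adjacent variables are dependent given every set. The authors note that their conditions imply full faithfulness for Gaussian distributions, and that one of them, path-stability, can fail for faithful distributions. They also suggest that their setting might be extended beyond adjacency faithfulness.

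For directed acyclic graphs (DAGs), \citet{lons} weakened the orientation conditions but kept adjacency faithfulness. That assumption is also part of the restricted faithfulness used for ancestral graphs by \citet{bssu}. The sparsest Markov representation assumption \citep{ru} allows some cancelled edges, and \citet{tss} showed that it is the weakest correctness condition arising from the known notions of minimality. It requires the causal graph to have the fewest edges among all graphs to which the distribution is Markovian. Under triangle-faithfulness and minimality, unfaithfulness to a DAG can be detected \citep{zs}, but the resulting algorithm leaves the affected adjacencies undecided \citep{sz}. \citet{mgm} weaken adjacency faithfulness in another way, aimed at interactions of parity type.

Here we show that downward-stability, which Sadeghi and Soo already assume, can be used to \emph{recover} cancelled edges. We attach to each pair of variables a \emph{hull}, which is defined from the distribution alone, and decide adjacency by conditioning on it. This gives a class of algorithms containing the natural ones; see Definition \ref{def:alg}. Our main result, Theorem \ref{thm:main}, shows that these algorithms are correct under assumptions that retain only a small part of upward-stability. It contains both parts of the theorem of Sadeghi and Soo and covers every faithful distribution; see Corollary \ref{cor:contains}. It also allows undirected edges. In Example \ref{ex:big} it applies although $m^2$ of the $(m+1)^2$ edges are cancelled and every sparsest Markov representation is wrong. We do not claim to subsume the results above that do without downward-stability; see Remark \ref{rem:compare}.

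Several ideas come from earlier work. The use of nodes that cannot be dropped from a separating set as evidence of ancestry is central to \citet{ch}. Recursive deletion of \emph{removable} nodes, with tests confined to Markov blankets, was developed under faithfulness by \citet{marvel} and \citet{lmarvel}. The special role of triangles was identified by \citet{zs}. The new step is to show that, without faithfulness, deletions licensed by the distribution are deletions of removable nodes and preserve all of our assumptions.

Section \ref{sec:prelim} collects known material, and Section \ref{sec:setting} introduces hulls. Section \ref{sec:main} proves the main theorem and bounds the number of tests. Section \ref{sec:scm} treats structural causal models, and Section \ref{sec:disc} concludes.

\section{Preliminaries}\label{sec:prelim}

The node set $V$ is finite. We identify a node with the corresponding singleton, and write $A^{ij}=A\sm\{i,j\}$.

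\subsection{Graph theoretical notions}

Graphs are simple and may have \emph{arrows} $i\to j$, \emph{arcs} $i\leftrightarrow j$, and \emph{lines} $i-j$. We write $i\sim j$ for adjacency, $\sk(G)$ for the skeleton, $G[W]$ for the subgraph induced by $W$, and $G-s$ for $G[V\sm s]$. A graph is \emph{ancestral} if it has no directed cycle, no arc between a node and one of its ancestors, and no arrowhead at an endpoint of a line.

It is convenient to equip an ancestral graph with a set $L$ of nodes that meet no arrowhead and include all endpoints of lines. By default $L$ is the set of these endpoints, and $G[W]$ inherits $L\cap W$. Put
\[
\An(X)=X\cup\{\text{ancestors of nodes in }X\}\cup L,\qquad \an(i,j)=\An(i,j)\sm\{i,j\}.
\]
A set $A$ is \emph{ancestral} if $\An(A)=A$. In \citet{ss} there are no lines, so $L=\varnothing$ and these notions have their usual meaning. Directly from the definitions,
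\begin{equation}\label{eq:head}
\text{an edge between $x$ and $y$ has an arrowhead at $x$}\iff x\notin\An(y).
\end{equation}

An inner node of a path is a \emph{collider} if both of its edges on the path have an arrowhead at it. A \emph{collider path} is a path whose inner nodes are all colliders; a single edge qualifies. Two nodes are \emph{collider-connected in $A$} if a collider path in $G[A]$ joins them. Let $G^A$ be the undirected graph on $A$ whose edges are these pairs.

We write $X\perp Y\cd Z$ for $m$-separation. An ancestral graph is \emph{maximal}, or a MAG, if every non-adjacent pair is separated by some set. Graphs with the same separations are \emph{Markov equivalent}.

\begin{lemma}[\citealp{rs}]\label{lem:sep}
Let $G$ be an ancestral graph.
\begin{enumerate}[(a)]
\item For disjoint $X,Y,Z$ and $A=\An(X\cup Y\cup Z)$, we have $X\perp Y\cd Z$ if and only if every path from $X$ to $Y$ in $G^A$ meets $Z$.
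\item If $G$ is maximal and $i\nsim j$, then $i\perp j\cd\an(i,j)$; equivalently, $i$ and $j$ are not collider-connected in $\An(i,j)$.
\end{enumerate}
\end{lemma}

Richardson and Spirtes state these facts for anterior sets. The set $\An(X)$ exceeds the anterior set of $X$ only by nodes of $L$ that have no neighbour in that set, so the two formulations are equivalent.

A path $\langle i,q_1,\dots,q_r,k,j\rangle$ is \emph{discriminating for $k$} if $i\nsim j$ and each $q_l$ is a collider on the path and a parent of $j$. We allow $r=0$, in which case the path is a \emph{V-configuration}.

\begin{lemma}[\citealp{vp,sr}; see also \citealp{ars}]\label{lem:disc}
\leavevmode
\begin{enumerate}[(a)]
\item Let a path from $i$ to $j$ in a MAG be discriminating for $k$. A set that separates $i$ and $j$ contains $k$ if and only if $k$ is a non-collider on the path. In particular, this holds for the set $\an(i,j)$.
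\item Two MAGs are Markov equivalent if and only if they have the same skeleton and, whenever a path is discriminating for $k$ in both, $k$ is a collider on it in both or in neither. For two DAGs, it suffices to consider V-configurations.
\end{enumerate}
\end{lemma}

A node $s$ is \emph{removable} if there is no discriminating path for $s$ on which $s$ is a non-collider.

\begin{lemma}\label{lem:remove}
Let $s$ be removable in a MAG $G$.
\begin{enumerate}[(a)]
\item The graph $G-s$ is a MAG, and $\An_{G-s}(X)=\An_G(X)\sm s$ for $X\subseteq V\sm s$. For this it is enough that $s$ is not the non-collider of any V-configuration.
\item \textup{\citep[Theorem 1]{lmarvel}} The graphs $G$ and $G-s$ have the same separations among subsets of $V\sm s$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of (a)]
If $x\to s\to y$, then $x\sim y$, and $x\to y$ since $G$ is ancestral. Hence directed paths can bypass $s$. Maximality follows from Lemma \ref{lem:sep}, as deleting a node creates no collider path.
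\end{proof}

\subsection{Properties of conditional independence}

Let $P$ be the law of $(X_v)_{v\in V}$, let $P_W$ be its marginal on $W$, and write $A\ci B\cd C$ for conditional independence. Every distribution satisfies the semi-graphoid axioms. Contraction followed by weak union gives
\begin{equation}\label{eq:add}
j\ci i\cd C\ \text{ and }\ j\ci R\cd C\cup i\quad\Longrightarrow\quad j\ci i\cd C\cup R.
\end{equation}
The distribution satisfies \emph{composition} if $A\ci B\cd C$ and $A\ci D\cd C$ imply $A\ci B\cup D\cd C$. It is \emph{singleton-transitive} if $i\ci j\cd C$ and $i\ci j\cd C\cup k$ imply $i\ci k\cd C$ or $j\ci k\cd C$. Regular Gaussian distributions and $m$-separation have both properties; see \citet{sad}. By \eqref{eq:add}, a singleton-transitive distribution satisfies, for distinct $i,j,k\in A$,
\begin{equation}\label{eq:st}
i\ci j\cd A^{ij}\ \text{ and }\ i\ci j\cd A^{ij}\sm k\quad\Longrightarrow\quad i\ci k\cd A^{ik}\ \text{ or }\ j\ci k\cd A^{jk}.
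\end{equation}

We say that $P$ is \emph{Markovian} to $G$ if every separation is a conditional independence. It is \emph{pairwise Markovian} if $i\nsim j$ implies $i\ci j\cd\an(i,j)$, and \emph{converse pairwise Markovian} if $i\sim j$ implies $i\nci j\cd \an(i,j)$. The skeleton $\sk(P)$ joins $i$ and $j$ when no set renders them independent.

\subsection{Ordered stabilities and natural algorithms}

With respect to a graph $G$, \emph{ordered upward-stability} and \emph{ordered downward-stability} are, respectively, the implications
\begin{align}
i\ci j\cd C&\ \Longrightarrow\ i\ci j\cd C\cup k&&\text{for } k\in\an(i,j),\label{eq:up}\\
i\ci j\cd C\cup k&\ \Longrightarrow\ i\ci j\cd C&&\text{for } k\notin\An(\{i,j\}\cup C).\label{eq:down}
\end{align}
An algorithm is \emph{natural} if its output is a MAG with skeleton $\sk(P)$ with respect to which $P$ satisfies both stabilities. (Sadeghi and Soo treat outputs as maximal; we make this part of the definition.)

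Call a path $\langle i,q_1,\dots,q_r,k,j\rangle$ \emph{unstable} if $i\ci j\cd C$ and $i\ci j\cd C\cup k$ for some $C\subseteq V\sm\{i,j,k\}$ containing all the $q_l$. The distribution is \emph{path-stable} if $\sk(P)$ has no unstable path with $i\nsim j$ and $q_l\sim j$ for all $l$. It is \emph{V-stable} if this holds for $r=0$.

\begin{theorem}[{\citealp[Theorem 25]{ss}}]\label{thm:old}
Let $G_0$ be a MAG without lines. Suppose that $P$ is Markovian and converse pairwise Markovian to $G_0$, and satisfies both ordered stabilities with respect to $G_0$.
\begin{enumerate}[(a)]
\item If $P$ is path-stable, then every natural output without lines is Markov equivalent to $G_0$.
\item If $G_0$ is a DAG and $P$ is V-stable, then every natural output that is a DAG is Markov equivalent to $G_0$.
\end{enumerate}
\end{theorem}

\section{A setting for structure learning with cancelled edges}\label{sec:setting}

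From now on the causal graph $G_0$ is an arbitrary MAG, and the independences of $P$ are available through an oracle. If adjacency faithfulness fails, then $\sk(P)$ misses edges of $G_0$. We therefore need another skeleton that is still determined by $P$.

Call $s\in W$ \emph{dispensable in $W$} if
\begin{equation}\label{eq:disp}
i\ci j\cd C\cup s\ \Longrightarrow\ i\ci j\cd C
\end{equation}
for all distinct $i,j\in W\sm s$ and all $C\subseteq W\sm\{i,j,s\}$. This depends only on $P_W$. A \emph{deletion sequence} is a chain $V=W_0\supset W_1\supset\dots\supset W_t$ in which each set arises from the previous one by deleting a node that is dispensable in it. A set is \emph{convex} if it occurs in a deletion sequence. The terminology is borrowed from convex geometries \citep{ej}.

\begin{lemma}\label{lem:convex}
\leavevmode
\begin{enumerate}[(a)]
\item If $W$ is convex, $i,j\in W$, and $i\ci j\cd C$, then $i\ci j\cd C\cap W$.
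\item The intersection of two convex sets is convex.
\item If $P$ satisfies ordered downward-stability with respect to $G$, then every ancestral set of $G$ is convex.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply \eqref{eq:disp} along a deletion sequence ending in $W$, each time the deleted node belongs to the conditioning set.

(b) A node that is dispensable in a set is dispensable in each subset containing it. So we may delete down to the first set and then follow the sequence for the second, skipping nodes that are already absent.

(c) Delete the nodes outside the ancestral set, taking descendants before their ancestors. Each deleted node lies outside $L$ and has no descendant in the current set, so it is dispensable by \eqref{eq:down}.
\end{proof}

By (b), there is a smallest convex set $\hull(i,j)$ containing $i$ and $j$. It can be found by deleting dispensable nodes other than $i$ and $j$, in any order, for as long as possible. Indeed, the proof of (b) shows that such a deletion is available from every convex set strictly containing the hull. Define the \emph{hull skeleton} $\sk^*(P)$ by
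\[
i\sim j\ \text{ in }\sk^*(P)\iff i\nci j\cd\hull(i,j)\sm\{i,j\}.
\]
It contains $\sk(P)$.

\begin{definition}[Hull-natural algorithm]\label{def:alg}
An algorithm is \emph{hull-natural} if its output is a MAG $G$ such that
\begin{enumerate}
\item $\sk(G)=\sk^*(P)$;
\item $P$ is pairwise Markovian to $G$ and satisfies ordered downward-stability with respect to $G$.
\end{enumerate}
Any such $G$ is called a \emph{hull-natural output}.
\end{definition}

\begin{proposition}\label{prop:natural}
Every natural output is hull-natural.
\end{proposition}
\begin{proof}
Let $G$ be a natural output, and let $i\nsim j$ in $G$. Then $i\ci j\cd C$ for some $C$. Lemma \ref{lem:convex} gives $i\ci j\cd C\cap\an_G(i,j)$, and \eqref{eq:up} then gives $i\ci j\cd\an_G(i,j)$. Thus $P$ is pairwise Markovian to $G$. The convex set $\An_G(i,j)$ contains $\hull(i,j)$, so $i\nsim j$ in $\sk^*(P)$ by Lemma \ref{lem:convex}(a). Hence $\sk^*(P)\subseteq\sk(G)=\sk(P)\subseteq\sk^*(P)$.
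\end{proof}

\section{Conditions and assumptions for hull-natural algorithms}\label{sec:main}

We begin with a small case in which the two skeletons differ.

\begin{example}[Recovery of a cancelled edge]
Let $G_0$ consist of $1\to2\to3\to4$ and $1\to4$. With independent standard normal errors, set
\[
X_1=\epsilon_1,\quad X_2=X_1+\epsilon_2,\quad X_3=X_2+\epsilon_3,\quad X_4=X_3-X_1+\epsilon_4.
\]
Then $1\ci4$, so $\sk(P)$ misses the edge $1\to4$. Node $2$ is not dispensable in $V$, because $1\ci3\cd2$ and $1\nci3$. Neither is node $3$, because $2\ci4\cd\{1,3\}$ and $2\nci4\cd1$. Hence $\hull(1,4)=V$. Since $1\nci4\cd\{2,3\}$, the edge belongs to $\sk^*(P)$.
\end{example}

Not every cancelled edge can be recovered. Call an edge $ij$ \emph{braced} if $i$ and $j$ have a common neighbour, or if they are joined by a collider path, other than the edge itself, whose inner nodes lie in $\an(i,j)$. A path of the second kind is an \emph{inducing path}; by \eqref{eq:head}, it can exist only if $ij$ is an arc. In a DAG, the braced edges are thus the sides of triangles.

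We consider the following conditions on a distribution $P$ and a MAG $G$.
\begin{itemize}
\item[(M)] $P$ is Markovian to $G$.
\item[(C)] $P$ is converse pairwise Markovian to $G$.
\item[(D)] $P$ satisfies ordered downward-stability with respect to $G$.
\item[(U)] For an \emph{edge} $ij$, a node $k\in\an(i,j)$, and a set $C\subseteq\an(i,j)\sm k$, implication \eqref{eq:up} holds in each of two cases:
\begin{itemize}
\item[(U1)] the edge $ij$ is braced;
\item[(U2)] $k\ci i\cd C$ or $k\ci j\cd C$.
\end{itemize}
\item[(S)] At least one of the following holds:
\begin{itemize}
\item[(S1)] $P$ is singleton-transitive;
\item[(S2)] no discriminating path of $G$ is unstable;
\item[(S3)] $G$ is a DAG and none of its V-configurations is unstable.
\end{itemize}
\end{itemize}
Case (U2) is automatic under composition, by weak union. For such distributions, (U) therefore holds as soon as the braced edges satisfy adjacency faithfulness, and it is no restriction at all if no edge is braced.

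\paragraph{Convention.} We fix one of the three alternatives in (S). If it is (S3), then in Sections \ref{sec:skel} and \ref{sec:equiv} outputs are DAGs, and ``discriminating path'' means ``V-configuration'', also in the definition of a removable node. Lemma \ref{lem:remove}(b) is not used in that case.

\subsection{Equality of the skeleton of $G_0$ and the hull skeleton}\label{sec:skel}

We first show that dispensable nodes are removable, and then that deleting them preserves the assumptions. The next lemma shortens a path by singleton-transitivity, in the manner of \citet{sad}.

\begin{lemma}\label{lem:collider}
Suppose that $(P,G)$ satisfies \textup{(C)}, \textup{(D)}, and \textup{(S1)}. If $x$ and $y$ are collider-connected in an ancestral set $A$, then $x\nci y\cd A^{xy}$.
\end{lemma}
\begin{proof}
We use induction on the length of the collider path $\pi$, for all $A$ at once. Suppose that $x\ci y\cd A^{xy}$. If $x\sim y$, then Lemma \ref{lem:convex} gives $x\ci y\cd\an(x,y)$, contrary to (C). This includes the base case.

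If $x\nsim y$, then by Lemma \ref{lem:sep}(b) some inner node of $\pi$ lies outside $\An(x,y)$. Let $t$ be the last such node in a topological order. Then $t\notin L$, and $t$ is not an ancestor of any node of $\pi$. Thus $B=\An(\pi)\subseteq A$ and $B\sm t$ are both ancestral. Lemma \ref{lem:convex} gives $x\ci y\cd B^{xy}$ and $x\ci y\cd B^{xy}\sm t$. By \eqref{eq:st}, either $x\ci t\cd B^{xt}$ or $y\ci t\cd B^{yt}$. Each contradicts the induction hypothesis for a subpath of $\pi$.
\end{proof}

\begin{lemma}\label{lem:witness}
Suppose that $(P,G)$ satisfies \textup{(M)}, \textup{(C)}, \textup{(D)}, and \textup{(S)}. If $s$ is a non-collider on a path from $i$ to $j$ that is discriminating for $s$, then
\[
i\ci j\cd\an(i,j)\qquad\text{and}\qquad i\nci j\cd\an(i,j)\sm s.
\]
In particular, every node that is dispensable in $V$ is removable in $G$.
\end{lemma}
\begin{proof}
The path lies in $A=\An(i,j)$ by Lemma \ref{lem:disc}(a), and $i\ci j\cd A^{ij}$ by (M). Suppose that also $i\ci j\cd A^{ij}\sm s$. Then the path is unstable, which is impossible under (S2) or (S3). Under (S1), \eqref{eq:st} gives $i\ci s\cd A^{is}$ or $j\ci s\cd A^{js}$. The two parts into which $s$ divides the path are collider paths, so this contradicts Lemma \ref{lem:collider}.
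\end{proof}

The central point is part (b) of the following lemma. It says that deleting a removable node cannot cause an edge to be cancelled.

\begin{lemma}\label{lem:inherit}
Suppose that $(P,G)$ satisfies \textup{(M)}, \textup{(D)}, and \textup{(S)}, and let $s$ be removable. Under \textup{(S3)}, suppose also that $s$ is dispensable in $V$.
\begin{enumerate}[(a)]
\item The pair $(P_{V\sm s},G-s)$ satisfies \textup{(M)}, \textup{(D)}, and the same alternative of \textup{(S)}.
\item If $(P,G)$ also satisfies \textup{(C)} and \textup{(U)}, then so does $(P_{V\sm s},G-s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:remove}(a), every instance of (D), (S), or (U) for the smaller pair is an instance of the same condition for $(P,G)$. It remains to consider (M) and (C).

(a) Under (S1) or (S2), condition (M) follows from Lemma \ref{lem:remove}(b). Under (S3), fix a topological order and a node $v\ne s$. Let $y_1,\dots,y_p$ be the predecessors of $v$ outside $\pa(v)\cup s$. For each $l$ we have $v\ci y_l\cd\pa(v)\cup\{y_1,\dots,y_{l-1}\}$. Since $s$ is dispensable, it can be dropped from each of these conditioning sets. Contraction yields $v\ci\{y_1,\dots,y_p\}\cd\pa(v)\sm s$. This is the ordered local Markov property for the DAG $G-s$, which implies (M) \citep{ldll}.

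(b) Let $ij$ be an edge of $G-s$, and put $A=\An_G(i,j)$ and $C=A\sm\{i,j,s\}$. We must show that $i\nci j\cd C$. If $s\notin A$, this is (C) for $G$. So let $s\in A$, and suppose that $i\ci j\cd C$. We derive
\begin{equation}\label{eq:goal}
i\ci j\cd C\cup s,
\end{equation}
which contradicts (C) for $G$. By (U1), we may assume that $ij$ is not braced in $G$.

\emph{Case 1: $ij$ is an arrow or a line.} If it is an arrow, name its endpoints so that $i\to j$. If it is a line, name them so that $s\nsim j$; this is possible since they have no common neighbour. In both cases $A=\An(j)$. By \eqref{eq:head}, no edge between $j$ and a node $x\in A$ has an arrowhead at $x$. So $j$ is collider-connected in $A$ only to its neighbours. If $s\nsim j$, then Lemma \ref{lem:sep}(a) and (M) give $j\ci s\cd C\cup i$, and \eqref{eq:goal} follows from \eqref{eq:add}.

Otherwise $i\to j$ and $s\sim j$. Then $j\notin L$, the set $A\sm j$ is ancestral, and all neighbours of $j$ in $A$, including $s$, are parents of $j$. Suppose that $\langle s=x_0,x_1,\dots,x_m=i\rangle$ is a collider path in $A\sm j$. We claim that $x_0,\dots,x_{m-1}$ are parents of $j$. Let $1\le l\le m-1$, and assume that $x_0,\dots,x_{l-1}$ are parents of $j$. If $x_l\nsim j$, then $\langle x_l,\dots,x_1,s,j\rangle$ is discriminating for the non-collider $s$, contrary to removability. So $x_l$ is a neighbour, and hence a parent, of $j$. (In a DAG we have $m\le2$, so only a V-configuration is used.)

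Now $x_{m-1}$ is a common neighbour of $i$ and $j$, which we have excluded. Hence $s$ and $i$ are not collider-connected in $A\sm j$. By Lemma \ref{lem:sep}(a) and (M), $s\ci i\cd C$, and (U2) gives \eqref{eq:goal}.

\emph{Case 2: $i\leftrightarrow j$.} Both $A\sm i$ and $A\sm j$ are ancestral. If $s$ and $i$ are not collider-connected in $A\sm j$, then $s\ci i\cd C$ and (U2) gives \eqref{eq:goal}. The same holds with $i$ and $j$ exchanged. We may therefore suppose that there are collider paths $\pi_i$ from $s$ to $i$ in $A\sm j$, and $\pi_j$ from $s$ to $j$ in $A\sm i$. We show that $ij$ is then braced, a contradiction.

The node $s$ has a child in $A$. If $s\notin L$, this is because $s$ is an ancestor of $i$ or $j$. If $s\in L$, then the second node of $\pi_i$ is a collider or is $i$, so it lies outside $L$ and is a child of $s$. Let $c$ be the last child of $s$ in $A$ in a topological order.

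\emph{Claim.} For every collider path $\langle s=x_0,\dots,x_m\rangle$ in $A\sm c$, there is an $l\in\{1,\dots,m\}$ such that $x_{l-1}\to c$ and $\langle c,x_l,\dots,x_m\rangle$ is a collider path with an arrowhead at $c$.

To prove this, let $l\geq1$ be the least index such that $l=m$ or $x_l$ is not a parent of $c$. Then $x_0,\dots,x_{l-1}$ are parents of $c$. We have $x_l\sim c$, since otherwise $\langle x_l,\dots,x_1,s,c\rangle$ would be discriminating for the non-collider $s$. This edge is not a line, because $c$ meets an arrowhead. If $c\to x_l$, then $x_{l-1}\to c\to x_l$ forces $x_{l-1}\to x_l$. Then $x_{l-1}$ is not a collider, so $l=1$, and $x_1$ is a child of $s$ in $A$ that comes after $c$. This is impossible, so the edge has an arrowhead at $c$. If $l<m$, then $x_l$ is not a parent of $c$, so the edge is an arc and $x_l$ is a collider on the new path. The claim follows.

If $c=j$, apply the claim to $\pi_i$. When $l=m$, the node $x_{m-1}$ is a common neighbour of $i$ and $j$. When $l<m$, the path $\langle j,x_l,\dots,x_m=i\rangle$ is an inducing path other than the edge. So $ij$ is braced. The case $c=i$ is symmetric.

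Finally, let $c\notin\{i,j\}$. There is a collider path from $c$ to $i$ in $A\sm j$ with an arrowhead at $c$: take a subpath of $\pi_i$ if $c$ lies on $\pi_i$, and use the claim otherwise. Likewise there is one from $c$ to $j$ in $A\sm i$. Joining them at $c$ gives a walk from $i$ to $j$ whose inner nodes are colliders and lie in $\an(i,j)$. Cutting out the part between two occurrences of an inner node preserves these properties and leaves at least one inner node. We arrive at an inducing path other than the edge, so again $ij$ is braced.
\end{proof}

\begin{proposition}\label{prop:reduce}
Suppose that $(P,G_0)$ satisfies \textup{(M)}, \textup{(D)}, and \textup{(S)}, and that either
\begin{enumerate}[(i)]
\item it satisfies \textup{(C)} and \textup{(U)}; or
\item $\sk^*(P)=\sk(G_0)$.
\end{enumerate}
Then, in every deletion sequence, each deleted node is removable in the subgraph induced by the current set. For every convex $W$, the graph $G_0[W]$ is a MAG with $\An_{G_0[W]}(X)=\An_{G_0}(X)\cap W$ for $X\subseteq W$, and $(P_W,G_0[W])$ satisfies \textup{(M)}, \textup{(C)}, \textup{(D)}, and \textup{(S)}.
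\end{proposition}
\begin{proof}
Argue by induction along the sequence. If the assertions hold for the current set, then the next deleted node is removable by Lemma \ref{lem:witness}. Lemmas \ref{lem:remove}(a) and \ref{lem:inherit}(a) give all the assertions for the next set except (C).

In case (i), Lemma \ref{lem:inherit}(b) carries (C) and (U) along the sequence. In case (ii), we verify (C) directly at each set $W$ of the sequence, including $V$. Let $ij$ be an edge of $G_0[W]$. The set $B=\An_{G_0}(i,j)\cap W$ is convex, so it contains $\hull(i,j)$. By Lemma \ref{lem:convex}(a), $i\ci j\cd B^{ij}$ would imply that $ij$ is not an edge of $\sk^*(P)$, contrary to (ii).
\end{proof}

\begin{theorem}\label{thm:skel}
If $(P,G_0)$ satisfies \textup{(M)}, \textup{(C)}, \textup{(D)}, \textup{(U)}, and \textup{(S)}, then $\sk^*(P)=\sk(G_0)$.
\end{theorem}
\begin{proof}
Let $W=\hull(i,j)$. By Lemma \ref{lem:convex}(c), $W\subseteq\An_{G_0}(i,j)$. Proposition \ref{prop:reduce} then gives $\an_{G_0[W]}(i,j)=W^{ij}$. By (M) and (C) for $(P_W,G_0[W])$, we have $i\ci j\cd W^{ij}$ exactly when $i\nsim j$ in $G_0$.
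\end{proof}

\subsection{Markov equivalence of the output and $G_0$}\label{sec:equiv}

Once the skeleton is right, no upward-stability is needed to direct its edges.

\begin{proposition}\label{prop:orient}
Suppose that $(P,G_0)$ satisfies \textup{(M)}, \textup{(D)}, and \textup{(S)}, and that $\sk^*(P)=\sk(G_0)$. Then every hull-natural output $G$ is Markov equivalent to $G_0$.
\end{proposition}
\begin{proof}
The skeletons agree. By Lemma \ref{lem:disc}(b), it suffices to consider a path $\pi=\langle i,q_1,\dots,q_r,k,j\rangle$ that is discriminating for $k$ in both graphs.

Suppose that $k$ is a non-collider on $\pi$ in $G_0$, and take a deletion sequence ending in $\hull(i,j)$. As long as all nodes of $\pi$ are present, none of its inner nodes is removable in the current subgraph of $G_0$. For $k$ this is shown by $\pi$, and for $q_l$ by the path $\langle i,q_1,\dots,q_l,j\rangle$. By Proposition \ref{prop:reduce}, no node of $\pi$ is ever deleted. Thus $k\in\hull(i,j)$. Since $\An_G(i,j)$ is convex, it contains $k$. By Lemma \ref{lem:disc}(a), $k$ is a non-collider in $G$.

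Now suppose that $k$ is a collider in $G_0$ but not in $G$. The set $W=\An_G(i,j)$ is convex and contains $\pi$, and $i\ci j\cd W^{ij}$ because $P$ is pairwise Markovian to $G$. Under (S1), Proposition \ref{prop:reduce} lets us apply Lemma \ref{lem:collider} to $(P_W,G_0[W])$. As $\pi$ is a collider path in $G_0[W]$, we obtain the contradiction $i\nci j\cd W^{ij}$.

Under (S2) or (S3), note that $k\notin\An_{G_0}(i,j)$ by Lemma \ref{lem:disc}(a). So $A=\An_{G_0}(i,j,k)$ and $A\sm k$ are both ancestral in $G_0$. Lemma \ref{lem:convex} gives
\[
i\ci j\cd W^{ij}\cap A\qquad\text{and}\qquad i\ci j\cd (W^{ij}\cap A)\sm k.
\]
The first conditioning set contains $k$ and all the $q_l$. Hence $\pi$ is unstable, a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $G_0$ be a maximal ancestral graph. Suppose that $P$ is Markovian to $G_0$, satisfies ordered downward-stability with respect to $G_0$, and satisfies \textup{(S1)}, \textup{(S2)}, or \textup{(S3)}. If \textup{(S3)} is used, consider only outputs that are DAGs.
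\begin{enumerate}[(a)]
\item If $P$ is converse pairwise Markovian to $G_0$ and satisfies \textup{(U)}, then hull-natural outputs exist, and all of them are Markov equivalent to $G_0$. In particular, so is every natural output.
\item More generally, hull-natural outputs exist and are all Markov equivalent to $G_0$ if and only if $\sk^*(P)=\sk(G_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\sk^*(P)=\sk(G_0)$, then $G_0$ is itself a hull-natural output, and Proposition \ref{prop:orient} applies. The converse holds because Markov equivalent MAGs have the same skeleton. This proves (b). Part (a) follows from (b), Theorem \ref{thm:skel}, and Proposition \ref{prop:natural}.
\end{proof}

\subsection{Strength of the assumptions}

\begin{corollary}\label{cor:contains}
Theorem \ref{thm:main}(a) implies both parts of Theorem \ref{thm:old}. It also applies whenever $P$ is faithful to $G_0$.
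\end{corollary}
\begin{proof}
The hypotheses of Theorem \ref{thm:old} include (M), (C), and (D), and (U) is a special case of \eqref{eq:up}. As in Proposition \ref{prop:natural}, the two stabilities turn any statement $i\ci j\cd C$ into $i\ci j\cd\an(i,j)$. Hence $\sk(P)=\sk(G_0)$. Path-stability therefore gives (S2), and for a DAG, V-stability gives (S3).

Under faithfulness, the independences are exactly the separations. So (M), (C), and (S1) hold, and (U) is vacuous. Condition (D) follows from Lemma \ref{lem:sep}(a), since $G_0^A$ is a subgraph of $G_0^B$ whenever $A\subseteq B$.
\end{proof}

\begin{example}[No assumption can simply be omitted]\label{ex:sharp}
For each condition below, we give a distribution and two DAGs that are not Markov equivalent, both of which satisfy all the remaining conditions. No algorithm can be correct for both.

\emph{Without} (C). Take two independent variables, with and without an edge between them.

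\emph{Without} (U1). Let $X_1=\epsilon_1$, $X_2=X_1+\epsilon_2$, and $X_3=X_2-X_1+\epsilon_3$, with independent standard normal errors. The only independence is $1\ci3$. Take the complete DAG in the order $1,2,3$, and $1\to2\leftarrow3$.

\emph{Without} (U2). Let $X_1$ and $X_2$ be independent fair bits, and let $X_3$ be their sum modulo $2$. The only independences are the three marginal ones between pairs. Take $1\to3\leftarrow2$ and $1\to2\leftarrow3$.

\emph{Without} (S). Let $X_1$ and $X_3$ be independent fair bits, and let $X_2=(X_1,X_3)$. The only independences are $1\ci3$ and $1\ci3\cd2$. Take $1\to2\leftarrow3$ and $1\to2\to3$.

\emph{Without} (D). Take the Gaussian distribution with covariance matrix
\[
\begin{pmatrix}1&1&2&0\\1&2&3&1\\2&3&7&-1\\0&1&-1&4\end{pmatrix}.
\]
Its minors show that the only independences are $1\ci4$ and $1\ci4\cd\{2,3\}$. Take the two DAGs with all edges except $14$, directed according to the orders $1,2,3,4$ and $1,4,2,3$.
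\end{example}

\begin{remark}\label{rem:compare}
In the last case, the first DAG satisfies all the hypotheses of Theorem \ref{thm:main}(a). The second satisfies those of \citet[Theorem 1]{lons}: the distribution is Markovian and adjacency faithful to it and is V-stable, and all its V-configurations are colliders. So neither result contains the other, and no algorithm can enjoy both guarantees.
\end{remark}

\subsection{The number of independence tests}

The definition of a hull involves exponentially many statements. Under singleton-transitivity, a local version suffices. Let $n=|V|$, and put
\[
N(x)=\{y\neq x: x\nci y\cd V^{xy}\},\qquad \Delta=\max_x|N(x)|.
\]

\begin{theorem}\label{thm:tests}
Suppose that $(P,G_0)$ satisfies \textup{(M)}, \textup{(C)}, \textup{(D)}, \textup{(U)}, and \textup{(S1)}. Then the Markov equivalence class of $G_0$ can be found with at most $n^2+n\Delta^24^{\Delta}$ independence tests.
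\end{theorem}
\begin{proof}
First find the sets $N(x)$. By Lemmas \ref{lem:sep}(a) and \ref{lem:collider}, $N(x)$ consists of the nodes collider-connected to $x$ in $G_0$; that is, it is the Markov blanket of $x$. Call $s$ \emph{locally dispensable in $W$} if \eqref{eq:disp} holds for all distinct $i,j\in N(s)\cap W$ and all $C\subseteq\bigl(W\cap(N(s)\cup N(j))\bigr)\sm\{i,j,s\}$.

Suppose that $(P_W,G_0[W])$ satisfies the five conditions. We show that a locally dispensable node $s$ is removable in $H=G_0[W]$. If it is not, take a path from $i$ to $j$ in $H$ that is discriminating for the non-collider $s$. Then $i,j\in N(s)$. Let $A=\An_H(i,j)$. Split $A\sm\{i,j,s\}$ into the set $C$ of nodes adjacent in $H^A$ to $s$ or $j$, and the remainder $R$. Then $C\subseteq N(s)\cup N(j)$.

In $H^A$, all neighbours of $j$ lie in $C\cup s$, by Lemma \ref{lem:sep}(b), and every edge leaving $\{j,s\}$ ends in $C\cup i$. Lemma \ref{lem:sep}(a) and (M) give
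\[
i\ci j\cd C\cup s\qquad\text{and}\qquad j\ci R\cd C\cup i.
\]
Local dispensability gives $i\ci j\cd C$, and \eqref{eq:add} then gives $i\ci j\cd C\cup R$. Since $C\cup R=\an_H(i,j)\sm s$, this contradicts Lemma \ref{lem:witness}.

For each pair $x,y$, start from $V$ and delete locally dispensable nodes other than $x$ and $y$ for as long as possible. Let $W$ be the final set. By the preceding argument and Lemma \ref{lem:inherit}, each deleted node is removable and the five conditions persist. Moreover $\An_{G_0[W]}(x,y)=W$. Otherwise some node of $W$ outside this ancestral set would have no child in $W$, and would be dispensable by (D).

Hence $x\ci y\cd W^{xy}$ exactly when $x\nsim y$. In that case $W^{xy}$ separates $x$ and $y$ in $G_0[W]$, and so in $G_0$ by Lemma \ref{lem:remove}(b). We have obtained the skeleton and a separating set for every non-adjacent pair. These determine the equivalence class by Lemma \ref{lem:disc}, and the rules of \citet{zhang} construct its partial ancestral graph with no further tests.

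The sets $N(x)$ and the final tests take $n(n-1)$ queries. Every other query belongs to one of at most $n\Delta^2$ triples $(s,i,j)$. Each triple has at most $2^{2\Delta-3}$ sets $C$, with two statements for each. Storing the answers gives the bound.
\end{proof}

\section{Structure learning for linear structural causal models}\label{sec:scm}

\citet{ss} call for a study of when structural causal models satisfy the ordered stabilities. For linear Gaussian models with correlated errors, the two stabilities behave differently. The coefficients alone can force upward-stability to fail, whereas a failure of downward-stability also requires special error variances.

Let $G_0$ be a MAG without lines, and consider
\[
X_j=\sum_{i\in\pa(j)}\lambda_{ij}X_i+\epsilon_j,\qquad \epsilon\sim N(0,\Omega).
\]
Fix arbitrary non-zero coefficients $\lambda_{ij}$ for the arrows. Fix also the off-diagonal entries $\omega_{ij}$ of $\Omega$, non-zero exactly for the arcs. The vector $d$ of error variances ranges over the non-empty open set on which $\Omega$ is positive definite.

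\begin{proposition}\label{prop:scm}
For Lebesgue almost every $d$, conditions \textup{(M)}, \textup{(C)}, \textup{(D)}, and \textup{(S1)} hold.
\end{proposition}
\begin{proof}
The distribution is regular Gaussian and Markovian to $G_0$ \citep[Section 8]{rs}, so (M) and (S1) always hold. Let $\Sigma$ be its covariance matrix. The statement $i\ci j\cd C$ is equivalent to the vanishing of the minor $f_{ij|C}$ of $\Sigma$ with rows $(i,C)$ and columns $(j,C)$. Each such minor is a polynomial in $d$. Discard the zeros of those that are not identically zero, which form a null set. For the remaining $d$, an independence holds exactly when its polynomial vanishes identically.

For (D), let $k\notin\An(\{i,j\}\cup C)$. Increasing $d_k$ by $t$ changes the covariance matrix of the variables in $\{i,j,k\}\cup C$ only in the entry $(k,k)$. It therefore changes $f_{ij|C\cup k}$ by $t f_{ij|C}$. If the first polynomial vanishes identically, then so does the second.

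For (C), let $ij$ be an edge and let $C=\an(i,j)$. If $i\to j$, then $\epsilon_j$ is independent of $X_{C\cup i}$, because no arc joins $j$ to one of its ancestors. Thus
\[
\mathrm{Cov}(X_i,X_j\cd X_C)=\lambda_{ij}\mathrm{Var}(X_i\cd X_C)\ne0.
\]
If $i\leftrightarrow j$, then $C$ is ancestral and contains the parents of both nodes. Conditioning on $X_C$ amounts to conditioning on $\epsilon_C$, so
\[
\mathrm{Cov}(X_i,X_j\cd X_C)=\omega_{ij}-\Omega_{iC}\Omega_{CC}^{-1}\Omega_{Cj}.
\]
This tends to $\omega_{ij}\neq0$ as all the variances tend to infinity. Hence $f_{ij|C}$ is not identically zero.
\end{proof}

\begin{corollary}\label{cor:scm}
For almost every $d$, the following holds: if the endpoints of each braced edge are dependent given every set, then Theorems \ref{thm:main}(a) and \ref{thm:tests} apply. In particular, if $G_0$ has no braced edge, then they apply for all non-zero coefficients and error covariances, and almost all error variances.
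\end{corollary}
\begin{proof}
Case (U1) is vacuous, and (U2) holds by composition. The remaining conditions are given by Proposition \ref{prop:scm}.
\end{proof}

\begin{example}[Failure of adjacency faithfulness and of sparsity]\label{ex:big}
Take nodes $u_1,\dots,u_m,a,b,v_1,\dots,v_m$. For all $p$ and $q$, let $G_0$ contain
\[
u_p\leftrightarrow a\to b\to v_q\qquad\text{and}\qquad u_p\leftrightarrow v_q.
\]
Give every arrow the coefficient $1$, and set $\omega_{u_pa}=1$ and $\omega_{u_pv_q}=-1$.

The skeleton is bipartite, so it has no triangle. By \eqref{eq:head}, an inducing path cannot have exactly one inner node. A longer one would contain an arc between two nodes that both have children, and there is no such arc. Hence $G_0$ is maximal and has no braced edge. By Corollary \ref{cor:scm}, its equivalence class is recovered for almost every $d$.

On the other hand, $\mathrm{Cov}(X_{u_p},X_{v_q})=0$ for all $p$ and $q$. So at least $m^2$ of the $(m+1)^2$ edges are missing from $\sk(P)$, and no guarantee that assumes adjacency faithfulness applies.

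Moreover, the $X_{u_p}$ are mutually independent and jointly independent of the $X_{v_q}$. Order the nodes as $u_1,\dots,u_m,v_1,\dots,v_m,a,b$, and form the DAG with all edges except those of the types $u_pu_{p'}$ and $u_pv_q$. The distribution is Markovian to this DAG, which has $m(m-1)/2+4m+1$ edges. For $m\ge4$ this is fewer than $(m+1)^2$. Thus no sparsest Markov representation is Markov equivalent to $G_0$.

The same conclusions hold for the DAG obtained by replacing the arcs with arrows $u_p\to a$ and $u_p\to v_q$, with coefficients $1$ and $-1$ respectively.
\end{example}

\section{Summary and discussion}\label{sec:disc}

The two ordered stabilities play unequal roles in structure learning. Downward-stability makes every ancestral set convex, so the hull of a pair lies among its ancestors. Lemmas \ref{lem:witness} and \ref{lem:inherit} show that the hull nevertheless keeps enough of these ancestors to decide adjacency. Upward-stability is then needed only in the form (U). This removes adjacency faithfulness from the theorem of \citet{ss}, extends it to selection variables, and brings all faithful distributions, as well as unfaithful Gaussian ones, within its scope.

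Some limitations remain. Singleton-transitivity and composition are properties of $P$ alone, but the other conditions refer to the unknown causal graph. Example \ref{ex:sharp} shows that these conditions cannot be omitted, not that they cannot be weakened. In particular, our requirement on the sides of triangles is stronger than the triangle-faithfulness of \citet{zs}. Finally, all the results assume an independence oracle. A finite-sample theory would need a quantitative version of dispensability.

\end{document}
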